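\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,framed}

\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Fopt}{F_{opt}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Exact Accuracy of Random Projections for $k$-means Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well $k$-means clustering can be approximated after a random projection to $t$ dimensions, for every $t$. Let $\rho>1$ solve $\ln\rho+1/\rho-1=4\ln(k)/t$. Clustering a Gaussian projection of any point set gives a partition whose cost is within a factor $1+(1+o(1))(\rho-1)$ of the optimum, as $k,t\to\infty$ at arbitrary relative rates. No algorithm that sees $t$ linear features of the points does better, even if it chooses the features adaptively and has unlimited time. In particular, $(8+o(1))\ln(k)/\eps^2$ dimensions are necessary and sufficient for a factor $1+\eps$, the threshold for a factor $2$ is about $20.71\ln k$, and the optimal factor for $t\le \ln k$ is $\Theta(k^{4/t})$. Random sign matrices attain the same optimal trade-off for all factors up to $2$.
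\end{abstract}

\section{Introduction}

A common way to speed up $k$-means clustering is to multiply the $n\times d$ data matrix $A$ by a random $d\times t$ matrix $R$, cluster the rows of $AR$, and use the resulting partition for the rows of $A$ (see Algorithm 1). Two questions arise. How much accuracy is lost for a given $t$? Could other features, or a better use of $AR$, lose less? This paper answers the first question with an explicit formula (Theorem~\ref{thm:main}) and the second in the negative (Theorem~\ref{thm:lower}). For $u>0$, define
\begin{equation}\label{eq:rho}
\rho(u)\ =\ \text{the unique solution $\rho>1$ of}\quad \ln\rho+\frac1\rho-1=u .
\end{equation}
The best factor attainable with $t$ dimensions is $\rho(4\ln(k)/t)$, up to lower order terms given in Corollary~\ref{cor:tradeoff}.

Earlier analyses of this method include:
\textit{(i)} that of Boutsidis, Zouzias and Drineas~\cite{BZD10}, who obtained a factor $2+\eps$ from a sign matrix with $O(k/\eps^2)$ columns;
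\textit{(ii)} that of Cohen, Elder, Musco, Musco and Persu~\cite{CEMMP15}, who obtained $1+\eps$ in the same dimension, and $9+\eps$ in dimension $O(\log(k)/\eps^2)$;
\textit{(iii)} that of Makarychev, Makarychev and Razenshteyn~\cite{MMR19}, who obtained $1+\eps$ in dimension $O(\log(k/\eps)/\eps^2)$ and observed that a Gaussian matrix needs $\Omega(\log(k)/\eps^2)$ columns.
Becchetti et al.~\cite{BBCGS19} independently proved a weaker form of the last upper bound, and Charikar and Waingarten~\cite{CW22} gave a coreset-based proof for the optimal cost. To our knowledge, \cite{MMR19} is the strongest published guarantee. Table~\ref{table:all} collects these results.

\begin{table}[ht]
\centering\small
\begin{tabular}{|c|c|c|c|c|}
\hline
\textbf{Year}&\textbf{Ref.}&\textbf{Matrix}&\textbf{Dimensions}&\textbf{Accuracy}\\ \hline
2010&\cite{BZD10}&signs&$O(k/\eps^2)$&$2+\eps$\\ \hline
2015&\cite{CEMMP15}&signs and others&$O(k/\eps^2)$&$1+\eps$\\ \hline
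2015&\cite{CEMMP15}&signs and others&$O(\log(k)/\eps^2)$&$9+\eps$\\ \hline
2019&\cite{MMR19}&sub-Gaussian tails&$O(\log(k/\eps)/\eps^2)$&$1+\eps$\\ \hline\hline
2027&This paper&Gaussian&any $t$&$\rho(4\ln(k)/t)$\\ \hline
2027&This paper&signs or Gaussian&$(8+o(1))\ln(k)/\eps^2$&$1+\eps$\\ \hline
2027&This paper&signs or Gaussian&$(\frac{8}{2\ln2-1}+o(1))\ln k$&$2$\\ \hline
2027&This paper&Gaussian&$1\ll t\ll\ln k$&$(e+o(1))k^{4/t}$\\ \hline
\end{tabular}
\caption{Random projections for $k$-means. The last four rows are asymptotic, in the sense of Corollary~\ref{cor:tradeoff}. Each has a matching lower bound, leading constant included.}
\label{table:all}
\end{table}

Against these three results, the improvements are as follows:
\textit{(i)} the algorithm of~\cite{BZD10}, unchanged, attains the factor $2$ with about $20.71\ln k$ columns, and this is optimal;
\textit{(ii)} a Gaussian matrix attains the factor $9$ with about $3.06\ln k$ columns, which is also optimal;
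\textit{(iii)} an order-of-magnitude bound for factors near one is replaced by the exact curve for all factors, and a lower bound for one algorithm is replaced by a sharp lower bound for all algorithms that query linear features.
Our lower order terms involve large absolute constants, so the numbers above describe large $k$. The lower bound does not concern methods, such as the SVD, that read $A$ in other ways.

The main tool is Lemma~\ref{lem:decomp}. It writes the projected cost of every partition as a weighted average of the distortions of single vectors, less a small correction. There may be many such vectors, but the weights always have second moment $O(k^2)$ relative to one fixed distribution. Controlling all partitions of $n$ points then costs about as much as a union bound over the pairs of $O(k)$ points. Conversely, the lower bound uses only $k+1$ points.

\section{Preliminaries}

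We use the matrix formulation of the problem from~\cite{BZD10}. A partition of $[n]=\{1,\dots,n\}$ into $k$ nonempty clusters is encoded by an $n\times k$ \emph{indicator matrix} $X$. Its entry $X_{il}$ is $1/\sqrt{z_l}$ if $i$ lies in the $l$-th cluster, of size $z_l$, and is zero otherwise. Throughout, $2\le k<n$.

\begin{definition}\textsc{[The $k$-means clustering problem]}
Given $A\in\RR^{n\times d}$ and $k$, find an indicator matrix $X_{opt}$ that minimizes $F(A,X)=\|A-XX^\top A\|_{\rm F}^2$. The minimum is denoted by $\Fopt$.
\end{definition}

Let $a_1,\dots,a_n\in\RR^d$ be the rows of $A$, written as column vectors. The matrix $\Pi=XX^\top$ is symmetric and nonnegative, its rows sum to one, and $\sum_{i,j}\Pi_{ij}^2=k$. We will use the standard identity
\begin{equation}\label{eq:pairs}
F(A,X)=\sum_{i<j}\Pi_{ij}\|a_i-a_j\|^2 .
\end{equation}

\subsection{Approximation algorithms for $k$-means clustering}

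\begin{definition}\label{def:approx}\textsc{[$k$-means approximation algorithm]}
For $\gamma\ge1$, a $\gamma$-approximation algorithm with failure probability $\delta_\gamma$ is one that, on every input $A,k$, outputs with probability at least $1-\delta_\gamma$ an indicator matrix $X$ with $F(A,X)\le\gamma\Fopt$.
\end{definition}

\subsection{Notation}

Vector norms are Euclidean, and $x_+=\max\{x,0\}$. Let $c_1,\dots,c_k$ be the centroids of the optimal partition, and let $b_i$ be the centroid of the optimal cluster containing $i$. Put $\xi_i=a_i-b_i$ and $r_i=\|\xi_i\|$. Thus $A=B+E$, where $B$ has rows $b_i$ and $E$ has rows $\xi_i$. Fix a probability vector $p$ with
\[
r_i^2=p_i\Fopt\qquad(i\in[n]).
\]
If $\Fopt=0$, any $p$ will do. In sums of quotients, a zero denominator will occur only with a zero numerator, and such terms count as zero.

\subsection{Random projections}

A $d\times t$ matrix $R$ is \emph{Gaussian} if its entries are independent $N(0,1/t)$ variables. It is a \emph{sign matrix} if they are independent and uniform on $\{\pm1/\sqrt t\}$. The distortion of a vector $v\ne0$ is
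\[
Z(v)=\|v^\top R\|^2/\|v\|^2 .
\]
We let $Z(0)$ be the distortion of some fixed unit vector, so that $\|v^\top R\|^2=\|v\|^2Z(v)$ always holds.

The tails of $Z(v)$ are governed by $h(\lambda)=\lambda-1-\ln\lambda$. From $h(\lambda)=\int_1^\lambda (s-1)s^{-1}ds$ we get
\begin{equation}\label{eq:h}
\frac{(\lambda-1)^2}{2\max\{1,\lambda\}}\ \le\ h(\lambda)\ \le\ \frac{(\lambda-1)^2}{2\min\{1,\lambda\}} .
\end{equation}
Eqn.~\eqref{eq:rho} says that $h(1/\rho(u))=u$, or equivalently $\rho(u)=e^{u+1-1/\rho(u)}$. Since $\rho$ is increasing,
\begin{equation}\label{eq:rhoexp}
e^u\le\rho(u)\le e^{u+1},\qquad \rho(u+w)\ge e^w\rho(u)\quad(w\ge0).
\end{equation}
Also $\rho(u)-1\sim\sqrt{2u}$ as $u\to0$, and $\rho(u)\sim e^{u+1}$ as $u\to\infty$.

\section{The random projection algorithm}

Algorithm 1 is that of~\cite{BZD10}, except that $t$ is a free parameter and Gaussian entries are allowed.

\begin{framed}
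\noindent\textbf{Algorithm 1.}\\
\textbf{Input:} $A\in\RR^{n\times d}$, integers $k$ and $t$, and a $\gamma$-approximation algorithm.\\
\textbf{Output:} an $n\times k$ indicator matrix $X_{\tilde\gamma}$.
\begin{enumerate}
\item Draw a $d\times t$ Gaussian matrix or sign matrix $R$.
\item Form $\tilde A=AR$.
\item Return the matrix $X_{\tilde\gamma}$ that the $\gamma$-approximation algorithm finds for $\tilde A$ and $k$.
\end{enumerate}
\end{framed}

\subsection{Running time analysis}

The second step takes $O(ndt)$ time. For a sign matrix, the mailman algorithm lowers this to $O(nd\lceil t/\log d\rceil)$, as explained in~\cite{BZD10}. If the leading constant in $t$ is not a concern, our analysis also covers the sparse matrices of Kane and Nelson~\cite{KN14}, which need not satisfy the sub-Gaussian tail condition of~\cite{MMR19}. They give a factor $(1+\eps)\gamma$ in dimension $O(\log(k)/\eps^2)$, using $O(\log(k)/\eps)$ operations per nonzero entry of $A$ (see Section~\ref{sec:sparse}).

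\section{Main Theorem}

Theorem~\ref{thm:main} bounds the error of Algorithm 1 in every dimension. The factor $\rho(u)$ is the leading one. The factor $\beta$ accounts for the fluctuation in the cost of the single partition $X_{opt}$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C\ge1$ with the following property. Let $A\in\RR^{n\times d}$, $2\le k<n$, $t\ge1$ and $\delta\in(0,1)$, and put
\[
u=\frac4t\ln\frac{Ck}{\delta^3},\qquad \beta=1+2\sqrt{\frac{\ln(2/\delta)}{t}}+\frac{4\ln(2/\delta)}{t}.
\]
If $R$ is Gaussian, then with probability at least $1-\delta-\delta_\gamma$ the output of Algorithm 1 satisfies
\begin{equation}\label{eq:main}
F(A,X_{\tilde\gamma})\ \le\ \gamma\,\beta\,\rho(u)\,\Fopt .
\end{equation}
The same holds for a sign matrix $R$ whenever $\rho(u)\le2$.
\end{theorem}

\subsection*{Proof of Theorem~\ref{thm:main}}

We begin with a single vector. The next lemma is classical for Gaussian matrices, and is due to Achlioptas~\cite{Ach03} for signs and $\theta\ge0$. We also need the exact Gaussian bound for signs and negative $\theta$.

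\begin{lemma}\label{lem:mgf}
For both kinds of matrices and every $v$, we have $\EE(Z(v)-1)^2\le2/t$. Moreover,
\[
\EE\, e^{\theta tZ(v)/2}\le(1-\theta)^{-t/2}
\]
for all $\theta<1$ if $R$ is Gaussian, and for $-1\le\theta<1$ if $R$ is a sign matrix.
\end{lemma}

\begin{proof}
Take $\|v\|=1$. Then $tZ(v)$ is a sum of $t$ independent copies of $S^2$, where $S$ is either standard normal or equal to $\sum_iv_i\sigma_i$ with independent signs $\sigma_i$. In the normal case both claims are equalities. For signs, $\EE S^2=1$, and expanding $S^{2j}$ shows that every even moment is at most the normal one. This gives the first claim and the case $\theta\ge0$.

It remains to show that $\EE e^{-\tau S^2/2}\le(1+\tau)^{-1/2}$ for $0<\tau\le1$. Write $\langle\cdot\rangle$ for expectation under the law on the signs that is proportional to $e^{-\tau S^2/2}$. Since $\frac{d}{d\tau}\ln\EE e^{-\tau S^2/2}=-\langle S^2\rangle/2$, it is enough to prove
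\[
\langle S^2\rangle\ge m:=\frac1{1+\tau}.
\]
Let $S_i=S-v_i\sigma_i$. Under the new law, the mean of $\sigma_i$ given the other signs is $-\tanh(\tau v_iS_i)$. Hence $\langle v_i\sigma_iS_i\rangle\ge-\tau v_i^2\langle S_i^2\rangle$. The identities $S^2=1+\sum_iv_i\sigma_iS_i$ and $S^2=v_i^2+2v_i\sigma_iS_i+S_i^2$ now give
\begin{equation}\label{eq:two}
\langle S^2\rangle\ge1-\tau\sum_iv_i^2\langle S_i^2\rangle,
\qquad
\langle S^2\rangle\ge v_i^2+(1-2\tau v_i^2)\langle S_i^2\rangle\quad\text{for each }i.
\end{equation}
If $\langle S_i^2\rangle\le m$ for all $i$, the first inequality yields $\langle S^2\rangle\ge1-\tau m=m$.

Otherwise, fix $i$ with $\langle S_i^2\rangle>m$. Summing over $\sigma_i$ shows that the law of $S_i$ is reweighted in proportion to $e^{-\tau s^2/2}\cosh(\tau v_is)$. This is nonincreasing in $|s|$, because $\tau v_i^2\le1$. By Chebyshev's association inequality, $\langle S_i^2\rangle\le\EE S_i^2=1-v_i^2$. Thus $v_i^2<1-m\le1/2$, and so $1-2\tau v_i^2\ge0$. The second inequality in~\eqref{eq:two} gives $\langle S^2\rangle\ge m+v_i^2(1-2\tau m)\ge m$.
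\end{proof}

We will use the lemma in the following form. Let $\lambda>0$ and $\lambda\neq1$, with $\lambda\ge1/2$ in the case of signs. Set
\begin{equation}\label{eq:Y}
\theta=1-\frac1\lambda,\qquad L=\frac t2h(\lambda),\qquad Y(v)=\frac{\theta t}{2}\big(Z(v)-\lambda\big).
\qquad\text{Then}\quad \EE e^{Y(v)}\le e^{-L}.
\end{equation}

The next lemma is deterministic. Its proof moves points to their optimal centroids, a device used in~\cite{CEMMP15,MMR19}, and weights them by $p_i$, as in sensitivity sampling~\cite{FL11,CW22}. Here the move is made separately for each pair of points, at random and without bias. This produces an identity, so nothing is lost in the leading term.

\begin{lemma}\label{lem:decomp}
Let $\eta\in(0,1]$ and $K=2k^2+3100k/\eta^4$. There are a finite family of vectors $(v_q)_{q\in Q}$ and a probability vector $\nu$ on $Q$, depending only on $A$, $k$ and $\eta$, with the following property. For every indicator matrix $X$, writing $F=F(A,X)$, there are weights $m_q\ge0$ and $w_i\ge0$ such that:
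\begin{enumerate}
\item $F(AR,X)=\sum_qm_qZ(v_q)-\sum_iw_iZ(\xi_i)$ for every matrix $R$ with $d$ rows. In particular, taking $R=I_d$, we have $F=\sum_qm_q-\sum_iw_i$.
\item $\sum_iw_i\le3\eta^2F$ and $\sum_iw_i^2/p_i\le12\eta^2F^2$.
\item $\sum_qm_q^2/\nu_q\le K\big(\sum_qm_q\big)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Rounding a pair.} Define
\[
M_{ij}=\max\{\|b_i-b_j\|,r_i,r_j\},\qquad s_{ij}=\min\Big\{1,\frac{r_i}{\eta M_{ij}}\Big\},
\]
with $s_{ij}=0$ if $r_i=0$. For a pair $i<j$, perform the following experiment. With probability $s_{ij}$ the point $i$ is \emph{kept} and placed at $b_i+\xi_i/s_{ij}$. Otherwise it is \emph{rounded} and placed at $b_i$. Independently, do the same for $j$ with $s_{ji}$. Let $V_{ij}$ be the difference of the two positions.

A kept point is at distance $\max\{r_i,\eta M_{ij}\}\le M_{ij}$ from its centroid, so $\|V_{ij}\|\le3M_{ij}$. The position of $i$ has mean $a_i$, and its covariance is $(1/s_{ij}-1)\xi_i\xi_i^\top$ when $r_i>0$. Writing $\EE'$ for the expectation over this experiment, we get for every $R$
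\begin{equation}\label{eq:round}
\EE'\|V_{ij}^\top R\|^2=\|(a_i-a_j)^\top R\|^2+r_i(\eta M_{ij}-r_i)_+Z(\xi_i)+r_j(\eta M_{ij}-r_j)_+Z(\xi_j).
\end{equation}

\emph{The family of vectors.} We give each outcome of positive probability a label that determines $V_{ij}$ up to sign. The label set $Q$ is the disjoint union of three sets, each of $\nu$-mass $1/3$.
\begin{itemize}
\item $Q_0$ consists of the two-element subsets of $[k]$, each of mass $1/(3\binom k2)$. An outcome gets the label $\{l,l'\}$ if both points are rounded and they lie in the optimal clusters $l\ne l'$. If both are rounded and they lie in the same optimal cluster, then $V_{ij}=0$ and we discard the outcome.
\item $Q_1=[n]\times[k]$, where $(i,l)$ has mass $p_i/(3k)$. An outcome gets this label if $i$ is kept, while its partner $j$ (smaller or larger than $i$) is rounded and lies in the optimal cluster $l$. This requires $r_i>0$ and $r_j<\eta M_{ij}\le M_{ij}$. Hence $M_{ij}=\max\{\|b_i-c_l\|,r_i\}$, and the vector $b_i+\xi_i/s_{ij}-c_l$ depends only on $(i,l)$.
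\item $Q_2=[n]\times[n]$, where $(i,j)$ has mass $p_ip_j/3$. An outcome gets this label if $i<j$ and both points are kept.
\end{itemize}
Let $v_q$ be the vector determined by $q$, with $v_q=0$ for unused labels. None of this depends on $X$.

\emph{The weights.} Given $X$, let $\Pi=XX^\top$ and set
\[
m_q=\|v_q\|^2\sum_{i<j}\Pi_{ij}\,\PP'(\text{the pair $i,j$ gets the label }q),\qquad
w_i=\sum_{j\ne i}\Pi_{ij}\,r_i(\eta M_{ij}-r_i)_+ .
\]
Multiplying~\eqref{eq:round} by $\Pi_{ij}$, summing over $i<j$, and applying~\eqref{eq:pairs} to $AR$ proves the first statement.

Put $\bar M_i=\sum_j\Pi_{ij}M_{ij}$. Since $M_{ij}\le\|a_i-a_j\|+r_i+r_j$, the inequalities of Jensen and Minkowski give
\begin{equation}\label{eq:M}
\sum_i\bar M_i^2\ \le\ \sum_{i,j}\Pi_{ij}M_{ij}^2\ \le\ \big(\sqrt{2F}+2\sqrt{\Fopt}\big)^2\ \le\ 12F .
\end{equation}
From $r(\eta M-r)_+\le\eta^2M^2/4$ we get $\sum_iw_i\le3\eta^2F$. From $w_i\le\eta r_i\bar M_i$ we get $\sum_iw_i^2/p_i\le12\eta^2\Fopt F$. As $\Fopt\le F$, the second statement follows.

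For the third statement, the labels in $Q_0$ contribute at most $3\binom k2(\sum_qm_q)^2$. For the others, $\|V_{ij}\|^2\le9M_{ij}^2$ and $s_{ij}M_{ij}\le r_i/\eta$ imply
\[
\sum_{l}m_{(i,l)}\le\frac{9r_i\bar M_i}{\eta}\quad\text{on }Q_1,\qquad
m_{(i,j)}\le\frac{9\Pi_{ij}r_ir_j}{\eta^2}\quad\text{on }Q_2 .
\]
Using~\eqref{eq:M} and $\sum_{i<j}\Pi_{ij}^2\le k/2$, we obtain
\[
\sum_{q\in Q_1}\frac{m_q^2}{\nu_q}\le\frac{243k\Fopt}{\eta^2}\sum_i\bar M_i^2\le\frac{2916kF^2}{\eta^2},
\qquad
\sum_{q\in Q_2}\frac{m_q^2}{\nu_q}\le\frac{243\Fopt^2}{\eta^4}\sum_{i<j}\Pi_{ij}^2\le\frac{122kF^2}{\eta^4}.
\]
Adding the three bounds and using $F\le\sum_qm_q$ completes the proof.
\end{proof}

The third statement takes the place of a union bound, through a change of measure familiar from PAC-Bayesian analysis~\cite{BGLR16}. Suppose that $F>0$, and let $\mu_q=m_q/\sum_{q'}m_{q'}$. For every convex $\phi\ge0$, Jensen's inequality and Cauchy--Schwarz give
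\begin{equation}\label{eq:change}
\phi\Big(\sum_q\mu_qZ(v_q)\Big)^2\ \le\ \Big(\sum_q\mu_q\,\phi(Z(v_q))\Big)^2\ \le\ K\sum_q\nu_q\,\phi(Z(v_q))^2 .
\end{equation}
The right-hand side does not depend on the partition.

\begin{proposition}\label{prop:all}
There is an absolute constant $C_1$ with the following property. Let $t\ge32$ and $\delta\in(0,1)$. Let $\lambda>0$ and $\lambda\ne1$, with $\lambda\ge1/2$ if $R$ is a sign matrix. Suppose that
\[
\frac t2h(\lambda)\ \ge\ \ln\frac{C_1k^2}{\delta^6}.
\]
Then, with probability at least $1-\delta$, all indicator matrices $X$ satisfy $F(AR,X)\ge\lambda F(A,X)$ if $\lambda<1$, and $F(AR,X)\le\lambda F(A,X)$ if $\lambda>1$.
\end{proposition}

\begin{proof}
Use the notation of~\eqref{eq:Y}, and put $\kappa=240e^{L/4}$. We first check that
\begin{equation}\label{eq:kappa}
t(\lambda-1)^2/\lambda\le\kappa\qquad\text{and}\qquad t\theta^2=t(\lambda-1)^2/\lambda^2\le\kappa .
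\end{equation}
If $\lambda>1$, both quantities are at most $4L\le\kappa$ by~\eqref{eq:h}. If $\lambda<1$, both are at most $4L/\lambda^2$. By~\eqref{eq:rhoexp}, $\lambda^{-2}\le e^{2+4L/t}\le e^{2+L/8}$. Since $L\le8e^{L/8}$ and $32e^2<240$, Eqn.~\eqref{eq:kappa} follows.

Apply Lemma~\ref{lem:decomp} with $\eta^2=\delta/(48\kappa)$. By~\eqref{eq:Y}, Lemma~\ref{lem:mgf} and Markov's inequality, with probability at least $1-\delta$ we have both
\begin{equation}\label{eq:events}
\sum_q\nu_qe^{Y(v_q)}\le\frac{2e^{-L}}{\delta}
\qquad\text{and}\qquad
\sum_ip_i(Z(\xi_i)-1)^2\le\frac4{t\delta}.
\end{equation}
Assume~\eqref{eq:events}, and take any $X$. If $F=F(A,X)=0$, then $F(AR,X)=0$ and there is nothing to prove. So let $F>0$.

By the choice of $\eta$, there is an absolute constant $C_2$ with $K\le2k^2+C_2ke^{L/2}/\delta^2$. Eqn.~\eqref{eq:change} with $\phi(z)=e^{\theta t(z-\lambda)/4}$ gives
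\[
\exp\Big(\sum_q\mu_qY(v_q)\Big)\le\frac{2Ke^{-L}}\delta\le\frac{4k^2e^{-L}}{\delta}+\frac{2C_2ke^{-L/2}}{\delta^3}\le\frac4{C_1}+\frac{2C_2}{\sqrt{C_1}}\le\frac1e
\]
once $C_1$ is large enough. Therefore $\sum_qm_qY(v_q)\le-\sum_qm_q\le-F$.

Next we bound the correction. Write $-Y(v)=\frac{t(\lambda-1)^2}{2\lambda}+\frac{\theta t}2(1-Z(v))$. The second statement of Lemma~\ref{lem:decomp}, Cauchy--Schwarz, \eqref{eq:kappa} and~\eqref{eq:events} give
\[
-\sum_iw_iY(\xi_i)\ \le\ \frac\kappa2\cdot3\eta^2F+\frac{|\theta|t}{2}\sqrt{12\eta^2F^2}\sqrt{\frac4{t\delta}}\ \le\ \frac{\delta F}{32}+\frac F2\ \le\ F .
\]
By the first statement of Lemma~\ref{lem:decomp},
\[
\frac{\theta t}2\big(F(AR,X)-\lambda F\big)=\sum_qm_qY(v_q)-\sum_iw_iY(\xi_i)\le0 .
\]
This is the claim, because $\theta$ has the sign of $\lambda-1$.
\end{proof}

\subsection{The proof of Eqn.~\eqref{eq:main} of Theorem~\ref{thm:main}}

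Let $C=\max\{8\sqrt{C_1},9^8\}$. We first treat the optimal partition, for which
\[
F(AR,X_{opt})=\|ER\|_{\rm F}^2=\Fopt\sum_ip_iZ(\xi_i).
\]
With $y=4\ln(2/\delta)/t$ we have $\beta=1+\sqrt y+y$, so $(\beta-1)^2\ge y\beta$. By~\eqref{eq:h}, $\frac t2h(\beta)\ge\ln(2/\delta)$. Eqn.~\eqref{eq:Y} with $\lambda=\beta$ and Jensen's inequality give $\EE\exp(\sum_ip_iY(\xi_i))\le\delta/2$. Hence $\sum_ip_iZ(\xi_i)\le\beta$ except with probability $\delta/2$. By Definition~\ref{def:approx}, with probability at least $1-\delta/2-\delta_\gamma$,
\begin{equation}\label{eq:easy}
\|ER\|_{\rm F}^2\le\beta\Fopt\qquad\text{and}\qquad F(AR,X_{\tilde\gamma})\le\gamma\beta\Fopt .
\end{equation}

Suppose that $t\ge32$. Apply Proposition~\ref{prop:all} with $\lambda=1/\rho(u)$ and failure probability $\delta/2$. Its hypothesis holds because $e^{tu/2}=C^2k^2/\delta^6\ge C_1k^2/(\delta/2)^6$. We obtain $F(A,X_{\tilde\gamma})\le\rho(u)F(AR,X_{\tilde\gamma})$, and~\eqref{eq:easy} gives~\eqref{eq:main}.

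Suppose that $t<32$. Then $\rho(u)\ge C^{1/8}\ge9$, so only the Gaussian case arises. We can afford to lose a constant factor here, and we use the argument behind the $9+\eps$ bound of~\cite{CEMMP15}. Let $\rho'=\rho(\frac2t\ln(k^2/\delta))$. By~\eqref{eq:Y} and a union bound, with probability at least $1-\delta/2$ we have $Z(c_l-c_{l'})\ge1/\rho'$ for all $l<l'$. By~\eqref{eq:pairs}, $F(B,X)\le\rho'F(BR,X)$ then holds for all $X$. The map $\sqrt{F(\cdot,X)}$ is a seminorm bounded by the Frobenius norm, so~\eqref{eq:easy} yields
\[
\sqrt{F(A,X_{\tilde\gamma})}\ \le\ \|E\|_{\rm F}+\sqrt{\rho'}\Big(\sqrt{F(AR,X_{\tilde\gamma})}+\|ER\|_{\rm F}\Big)\ \le\ 3\sqrt{\gamma\beta\rho'\Fopt}.
\]
Finally, $\rho(u)\ge C^{4/t}\rho'\ge9\rho'$ by~\eqref{eq:rhoexp}. This proves Theorem~\ref{thm:main}. \qed

\subsection{Other random matrices}\label{sec:sparse}

Lemma~\ref{lem:decomp} also turns any moment bound for one vector into a bound for all partitions. No independence is needed.

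\begin{proposition}\label{prop:moments}
Let $\ell\ge2$, and let $R$ be any random matrix with $\EE|Z(v)-1|^\ell\le\eps_0^\ell$ for every $v$. Let $D$ be the least nonnegative number with $|F(AR,X)-F(A,X)|\le D\,F(A,X)$ for all $X$. Then $(\EE D^\ell)^{1/\ell}\le8(40k)^{2/\ell}\eps_0$.
\end{proposition}

\begin{proof}
Take $\eta=1$ in Lemma~\ref{lem:decomp}, so that $K\le(40k)^2$ and $\sum_qm_q\le4F$. We have
\[
F(AR,X)-F=\sum_qm_q(Z(v_q)-1)-\sum_iw_i(Z(\xi_i)-1).
\]
Apply~\eqref{eq:change} with $\phi(z)=|z-1|^{\ell/2}$ to the first sum. Apply Cauchy--Schwarz and the power mean inequality to the second. This gives
\[
D\le4\Big(K\sum_q\nu_q|Z(v_q)-1|^\ell\Big)^{1/\ell}+\sqrt{12}\Big(\sum_ip_i|Z(\xi_i)-1|^\ell\Big)^{1/\ell},
\]
and Minkowski's inequality finishes the proof.
\end{proof}

For $s$ dividing $t$, Kane and Nelson construct a random matrix with $s$ nonzero entries for each of the $d$ input coordinates. It satisfies $(\EE|Z(v)-1|^\ell)^{1/\ell}=O(\ell/s)$ when $\ell$ is even and $t\ge s^2/\ell$ \cite[arXiv version, Eqn.~(21) in the proof of Theorem 13]{KN14}. Take $\ell=2\lceil\ln(40k/\delta)\rceil$, let $s$ be a large constant multiple of $\ell/\eps$, and let $t=s\lceil s/\ell\rceil$. Proposition~\ref{prop:moments} and Markov's inequality give $D\le\eps$ with probability at least $1-\delta$. Here $s=O(\log(k/\delta)/\eps)$ and $t=O(\log(k/\delta)/\eps^2)$.

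\section{A matching lower bound}

A \emph{$t$-feature algorithm} is a randomized algorithm that accesses $A$ only through $t$ products $Ax_1,\dots,Ax_t$ and then outputs an indicator matrix. Each $x_j\in\RR^d$ may depend on the earlier answers, and computation is unrestricted. This model includes every data-oblivious linear map to $t$ dimensions, followed by any procedure that sees both the map and the image of the points.

\begin{theorem}\label{thm:lower}
Let $C_0=10^6$, $k>C_0$, $t\ge1$ and $1\le\alpha<\rho\big(\frac4t\ln\frac k{C_0}\big)$. For all sufficiently large $d$ and every $t$-feature algorithm, there is an $A\in\RR^{(k+1)\times d}$ on which the output $X$ satisfies $F(A,X)\le\alpha\Fopt$ with probability less than $0.7$.
\end{theorem}

As noted in~\cite{MMR19}, clustering $k+1$ points amounts to choosing a pair. We hide one close pair and show that the algorithm cannot reliably find even one of its two points. The thresholding of likelihood ratios follows the usual converse bounds for channel coding~\cite{VH94}.

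\begin{proof}
Let $n=k+1$, $N=\binom n2$ and $\lambda=1/\rho(\frac4t\ln\frac k{C_0})$. Put $L=\frac t2h(\lambda)$, so that $e^L=(k/C_0)^2$.

\emph{The input.} For a pair $\pi=\{i,j\}$ with $i<j$, let $f_\pi\in\RR^n$ have entries $1/\sqrt2$ at $i$, $-1/\sqrt2$ at $j$, and zero elsewhere. Every partition merges exactly one pair $\pi$, at cost $\|f_\pi^\top A\|^2$. Draw $\pi$ uniformly, and then draw the columns of $A$ independently from $N(0,\Sigma_\pi)$, where
\[
\Sigma_\pi=I_n-(1-\lambda)f_\pi f_\pi^\top .
\]
The cost of $\pi$ is distributed as $\lambda\chi^2_d$, and the cost of a pair disjoint from $\pi$ as $\chi^2_d$. Since $\alpha\lambda<1$, for large $d$ all pairs disjoint from $\pi$ cost more than $\alpha\Fopt$ with probability at least $0.999$. By averaging, it now suffices to show that the pair $\hat\pi$ returned by any deterministic algorithm satisfies
\begin{equation}\label{eq:goal}
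\PP(\hat\pi\cap\pi\ne\emptyset)\le0.693 .
\end{equation}

\emph{What the algorithm sees.} Take $d\ge t$. We may assume that the queries are orthonormal, since the answer on the span of the earlier queries is already known. Given $\pi$, write $A=\Sigma_\pi^{1/2}G$ with $G$ standard Gaussian. Conditionally on the earlier answers, $G$ is still standard Gaussian on the orthogonal complement of the earlier queries. So the answers form an $n\times t$ matrix $W$ with independent $N(0,\Sigma_\pi)$ columns, and $\hat\pi$ is a function of $W$.

Write $\PP_\pi$ for this law of $W$, and $\PP_0$ for the standard Gaussian law. The likelihood ratio is
\[
\Lambda_\pi=\frac{d\PP_\pi}{d\PP_0}=\lambda^{-t/2}\exp\Big(-\frac{1-\lambda}{2\lambda}\|f_\pi^\top W\|^2\Big).
\]

\emph{The hidden pair.} Under $\PP_\pi$, the variable $\ln\Lambda_\pi$ is distributed as $L-\frac{1-\lambda}2(\chi_t^2-t)$. Hence
\begin{equation}\label{eq:own}
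\PP_\pi(\Lambda_\pi>e^L)=\PP(\chi^2_t<t)\le\PP(\chi_1^2<1)<0.683 .
\end{equation}
To see the middle inequality, put $a=t/2$. The density of $\sqrt a\ln(\chi^2_t/t)$ is proportional to $\exp(-y^2g(y/\sqrt a))$, where $g(s)=(e^s-1-s)/s^2=\int_0^1(1-r)e^{rs}dr$ is increasing. As $a$ grows, this expression increases for $y>0$ and decreases for $y<0$. So $\PP(\chi^2_t<t)$ decreases with $t$.

\emph{Overlapping pairs.} Let $x=1-\lambda$, and let $\pi'$ share exactly one point with $\pi$. Then $f_\pi^\top f_{\pi'}=\pm1/2$, so under $\PP_\pi$ the variable $\|f_{\pi'}^\top W\|^2$ is distributed as $(1-x/4)\chi^2_t$. Therefore
\begin{equation}\label{eq:other}
\EE_\pi\Lambda_{\pi'}=\big(\lambda+x(1-x/4)\big)^{-t/2}=(1-x^2/4)^{-t/2}\le e^{L/2}.
\end{equation}
The last step uses $-\ln(1-x^2/4)=\sum_{j\ge1}\frac{x^{2j}}{j4^j}\le\frac12\sum_{j\ge2}\frac{x^j}j=\frac12h(\lambda)$.

\emph{Conclusion.} Let $T_i=\sum_{\pi'\ni i}\Lambda_{\pi'}$ and $\tau=N/400\ge k^2/800$. Note that $e^L\le\tau/2$. If $T_i>\tau$ for some $i\in\pi$, then either $\Lambda_\pi>e^L$, or the likelihood ratios of the $2(k-1)$ overlapping pairs sum to more than $\tau/2$. By~\eqref{eq:own}, \eqref{eq:other} and Markov's inequality,
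\[
\PP(T_i>\tau\text{ for some }i\in\pi)\le0.683+\frac{4ke^{L/2}}\tau\le0.683+\frac{3200}{C_0}\le0.688 .
\]
On the other hand, changing the measure to $\PP_0$ gives
\[
\PP(T_i\le\tau\text{ for some }i\in\hat\pi\cap\pi)
\le\frac1N\sum_\pi\EE_0\Big[\Lambda_\pi\sum_{i\in\hat\pi\cap\pi}\mathbf 1_{\{T_i\le\tau\}}\Big]
=\frac1N\EE_0\sum_{i\in\hat\pi}T_i\mathbf 1_{\{T_i\le\tau\}}\le\frac{2\tau}N=0.005 .
\]
Adding the two bounds proves~\eqref{eq:goal}.
\end{proof}

\subsection{The resulting trade-off}

Let $\alpha^*(k,t)$ be the infimum of the factors that $t$-feature algorithms can guarantee with probability $0.97$ on all inputs, for all $n$ and $d$. Let $\alpha_1(k,t)=\beta\rho(u)$ be the guarantee of Theorem~\ref{thm:main} with $\delta=0.03$ and an exact solver.

\begin{corollary}\label{cor:tradeoff}
For $k\ge C_0^2$ and every $t\ge1$, both $\alpha^*(k,t)-1$ and $\alpha_1(k,t)-1$ equal
\begin{equation}\label{eq:tradeoff}
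\Big(\rho\Big(\frac{4\ln k}t\Big)-1\Big)\exp\Big(\pm O\Big(\frac1{\sqrt t}+\frac1{\sqrt{\ln k}}\Big)\Big),
\end{equation}
with absolute implied constants. Moreover, fix $\alpha_0>1$. As $k\to\infty$, uniformly over $\alpha\in(1,\alpha_0]$, the least number of features that guarantees a factor $\alpha$ with probability $0.97$ is
\[
\Big(1\pm O\Big(\frac1{\sqrt{\ln k}}\Big)\Big)\,\frac{4\ln k}{\ln\alpha+1/\alpha-1}.
\]
Algorithm 1 attains this with a Gaussian matrix, and also with a sign matrix if $\alpha\le2$.
\end{corollary}

\begin{proof}
Differentiating~\eqref{eq:rho} gives $\frac{d}{dw}\ln(\rho(w)-1)=(1-1/\rho(w))^{-2}$. By~\eqref{eq:h}, $(1-1/\rho(w))^2$ is at most $2w$, and it is at least $w$ when $\rho(w)\le2$. Otherwise it is at least $1/4$. Thus
\begin{equation}\label{eq:deriv}
\frac1{2w}\ \le\ \frac{d}{dw}\ln(\rho(w)-1)=\Big(1-\frac1{\rho(w)}\Big)^{-2}\ \le\ 4+\frac1w .
\end{equation}
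The two theorems give $\rho(\frac4t\ln\frac k{C_0})\le\alpha^*\le\alpha_1=\beta\rho(u)$. Both arguments of $\rho$ are at least $2\ln(k)/t$, and both are within $O(1/t)$ of $4\ln(k)/t$. By~\eqref{eq:deriv}, replacing either one by $4\ln(k)/t$ changes $\ln(\rho-1)$ by $O(1/t+1/\ln k)$. Also,
\[
1\le\frac{\beta\rho(u)-1}{\rho(u)-1}=1+\frac{\beta-1}{1-1/\rho(u)}\le1+O(t^{-1/2})\sqrt{4+\frac t{4\ln k}} .
\]
This proves~\eqref{eq:tradeoff}.

Now let $t_0=4\ln(k)/h(1/\alpha)$, so that $\rho(4\ln(k)/t_0)=\alpha$ and $t_0=\Omega(\ln k)$. By the left inequality in~\eqref{eq:deriv}, multiplying $t$ by $1+\zeta$ divides $\rho(4\ln(k)/t)-1$ by at least $\sqrt{1+\zeta}$. Let $\zeta$ be a large multiple of $1/\sqrt{\ln k}$, depending on $\alpha_0$. Then~\eqref{eq:tradeoff} gives $\alpha_1\le\alpha$ at $t=\lceil(1+\zeta)t_0\rceil$. It gives $\alpha^*>\alpha$ at $t=\lfloor t_0/(1+\zeta)\rfloor$, and hence at every smaller $t$. If $\alpha\le2$, then at the first of these dimensions $\rho(u)\le\alpha_1\le2$, so Theorem~\ref{thm:main} applies to signs.
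\end{proof}

The entries of Table~\ref{table:all} follow from $h(1/(1+\eps))\sim\eps^2/2$ as $\eps\to0$, from $h(1/2)=\ln2-1/2$, and from $\rho(w)\sim e^{w+1}$ as $w\to\infty$. The bound $\Theta(k^{4/t})$ for $1\le t\le\ln k$ follows from~\eqref{eq:rhoexp}.

\subsection{A note on sign matrices in low dimension}

Some restriction on sign matrices in Theorem~\ref{thm:main} is necessary. Take as points the $k$ standard basis vectors of $\RR^k$, together with $1+\zeta$ times the first of them, for a small $\zeta>0$. Then $\Fopt=\zeta^2/2$. If $2^t=o(k^2)$, two rows of a sign matrix coincide with probability tending to one. An exact solver then merges a pair of projected cost zero. That is never the optimal pair, so its true cost is at least $1$, and the factor is unbounded as $\zeta\to0$.

Sign matrices are therefore optimal from about $20.71\ln k$ dimensions upward, and have no finite guarantee below about $2\log_2k$ dimensions. We have not determined their exact accuracy in between.

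\end{document}
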